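# The Precision of Zero-Shot Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-shot coordination (ZSC), agents that were trained separately with the same algorithm must play together. Off-belief learning (OBL) approaches this through a hierarchy of uniquely defined policies, but independent runs have been seen to drift apart at higher levels. We prove that no algorithm can avoid such drift in general. Measure returns in units of the gap between optimal and random play. For every algorithm that finds $\varepsilon$-equilibria no worse than random play, there are two versions of a two-move game whose rewards differ by $\exp(-\tilde\Omega(1/\varepsilon))$ and whose trained agents do worse together than random agents. The same happens in a single game when each run receives $\exp(\tilde\Omega(1/\varepsilon))$ independent samples of every reward. Both statements allow unlimited computation, shared labels and shared randomness. Conversely, a variant of the OBL hierarchy tolerates arbitrary training errors of size $\exp(-\tilde O(1/\varepsilon))$ for any fixed horizon and number of agents, however many states and observations there are. Reaching an equilibrium in cross-play therefore takes $\tilde\Theta(1/\varepsilon)$ bits of precision, whereas $O(\log(1/\varepsilon))$ bits suffice in self-play.

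## 1. Introduction

Agents built by different parties will often have to cooperate without having trained together. Self-play (SP) prepares them poorly for this, because separate runs can settle on incompatible conventions. The ZSC problem (Hu et al., 2020) asks for a learning algorithm whose independent runs also do well with each other, in *cross-play* (XP).

Off-belief learning (Hu et al., 2021) is supported by three properties. Each level of its hierarchy is *unique*. Each level *improves* on the one below, up to a temperature term. If the hierarchy converges, its limit is an approximate *equilibrium*. Together these suggest that separate parties can climb the hierarchy and arrive at the same good equilibrium.

Uniqueness, however, concerns exact computation. Real runs use different samples, function approximators and simulators. Hu et al. observed in their toy game that runs which agree at the first level disagree at later ones. They attributed this to amplified noise and suggested a higher temperature or more regularization as a remedy.

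This leaves a basic question open: *how accurately must independent parties train in order to reach an equilibrium together?* In SP an error of order $\varepsilon$ is harmless. One might hope that some ZSC algorithm tolerates an error polynomial in $\varepsilon$. To be relevant to games as large as Hanabi, the tolerance should not depend on the number of states or histories.

We show that such a size-independent tolerance exists, that it is exponentially small, and that OBL nearly attains it. The main result is the lower bound (Theorem 1). It holds for all algorithms, already when two agents make one move each. An algorithm may stop short of equilibrium, or select a bad one. If it does neither, exponentially small noise can push its XP return below that of random play. No temperature schedule, regularizer or tie-breaking rule changes this.

We then prove an upper bound for general Dec-POMDPs (Theorem 2), using a hierarchy that retrains one agent at a time and stops at a shared random level. On the games of the lower bound, this hierarchy is exactly OBL. The two bounds on the number of bits of precision differ by a factor $O(\log^2(1/\varepsilon))$.

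## 2. Related Work

Other-play (Hu et al., 2020) prevents agents from breaking known symmetries. Treutlein et al. (2021) prove that, with tie-breaking, it is optimal for label-free coordination when each party holds an exact copy of the game. Forkel et al. (2025) show that the policy gradient flow has a unique limit under sufficiently high entropy regularization, and give games in which that limit is poor. Theorem 1 shows that the conflict between reproducibility and equilibrium play extends to every method. Anwar et al. (2024) introduce noisy ZSC, where the parties hold different models, and reduce it to ZSC in a larger game. Wolski et al. (2026) study differences between implementations experimentally. We know of no earlier size-independent bound, upper or lower, on the error that equilibrium selection in ZSC can tolerate.

Replicable learning (Impagliazzo et al., 2022) requires identical outputs from independent data, at a cost that generally grows with the dimension (Hopkins et al., 2024). ZSC requires only compatible outputs. Approximate reproducibility has polynomial cost in convex and convex-concave optimization (Ahn et al., 2022; Zhang et al., 2023).

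The closest lower bounds concern the sensitivity of algorithms that find *near-optimal* solutions of constraint satisfaction problems (Fleming & Yoshida, 2024; Yoshida & Zhang, 2026), or *gapped* local optima of spin glasses (Huang & Sellke, 2025). Our target is much weaker, since $O(1/\varepsilon)$ best responses reach an $\varepsilon$-equilibrium. By Theorem 2 it can be selected stably at some size-independent noise level, and the problem is to determine that level.

Our proofs borrow several ideas. Forcing approximate stationary points to finish a chain of stages follows Carmon et al. (2020). Babichenko & Rubinstein (2020) use a steep imitation penalty to control mixed equilibria of potential games. Our gates are random Fourier features (Rahimi & Recht, 2007). Following an algorithm along a path of correlated instances is standard in work on overlap gaps (Gamarnik, 2021), and we use the positive-correlation form of that argument from Huang & Sellke (2025). The hierarchy in Theorem 2 is a regularized form of alternating best response (Nair et al., 2003) and is related to k-level reasoning (Cui et al., 2021).

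## 3. Background

**Dec-POMDPs.** We consider finite turn-based Dec-POMDPs with $n$ agents, at most $H$ moves, at most $A\ge2$ actions per move, and a common return in $[-R,R]$, where $R\ge1$. A policy $\pi^i$ maps agent $i$'s action-observation history (AOH) to a distribution over actions. An AOH contains all of the agent's own actions and observations, and need not reveal its partners' actions. We write $J(\pi)$ for the expected return, $J^*$ for its maximum, and $\pi_0$ for the uniformly random joint policy. The *gap* of a joint policy is

$$\operatorname{gap}(\pi)=\max_i\ \max_{\sigma^i}\ J(\sigma^i,\pi^{-i})-J(\pi),$$

and $\pi$ is an $\varepsilon$-equilibrium if its gap is at most $\varepsilon$. We normalize returns so that

$$J^*-J(\pi_0)\le1. \tag{1}$$

Thus $\varepsilon$ is measured against the total improvement available, while individual penalties may be larger. Corollary 1 also treats returns normalized to $[-1,1]$.

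In a *two-move game*, an initial state is drawn, and Alice and Bob each receive a private observation. Alice acts, then Bob acts without seeing her action, and a reward is paid.

**Off-Belief Learning.** Level $k+1$ of OBL is the softmax, at temperature $T$, of $Q$-values that attribute past actions to $\pi_k$ and future actions to $\pi_{k+1}$. In a two-move game, Bob's new policy is therefore a softmax response to Alice's old one, and Alice's new policy is a softmax response to Bob's new one.

**Zero-Shot Coordination.** An *algorithm* is any measurable map from training input, a shared seed and a private seed to a joint policy. In XP, each agent is taken from a different run. The runs have the same shared seed and independent private seeds. An algorithm is *$\varepsilon$-sound* on a game if the output $\pi$ of a single run satisfies

$$\mathbb E\operatorname{gap}(\pi)\le\varepsilon,\qquad \mathbb E J(\pi)\ge J(\pi_0)-\varepsilon. \tag{2}$$

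Soundness concerns SP only. It is a weak form of the equilibrium and improvement properties of OBL.

Two games with the same agents, AOHs and actions are *$\delta$-close* if, under every joint policy, their expected returns differ by at most $\delta$ and the laws of each agent's final AOH differ by at most $\delta$ in total variation.

## 4. Coordination Under Training Error

### 4.1. The Unilateral OBL Operator

For a policy $\sigma$ of agent $i$, let

$$\Psi(\sigma)=\mathrm{KL}\big(P_{\sigma,\pi_0^{-i}}\,\big\|\,P_{\pi_0}\big)\in[0,H\log A],$$

where $P_\pi$ is the law of the trajectory. An *update of agent $i$* leaves the other agents fixed and replaces $\pi^i$ by a maximizer of

$$J(\sigma,\pi^{-i})-T\,\Psi(\sigma). \tag{3}$$

The return in (3) is evaluated with the current partners, but the regularizer is evaluated off-belief, with uniformly random partners. This raises the effective temperature at AOHs that the current partners rarely lead to. The update makes no use of action or observation labels.

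A run is *$\delta$-accurate* if each of its updates comes within $\delta$ of maximizing (3), given that run's own current policies. Its errors may otherwise be adversarial.

*Unilateral OBL* (U-OBL) uses $T=\varepsilon/(4nH\log A)$ and $k_{\max}=\lceil4n/\varepsilon\rceil$, and starts at $\pi_0$.

- With two agents, each level updates Bob and then Alice. The output is level $k$, where $k$ is uniform on $\{1,\dots,k_{\max}\}$.
- With more agents, each level updates one uniformly random agent. The output is level $k$, where $k$ is uniform on $\{0,\dots,k_{\max}-1\}$.

These random choices come from the shared seed, so two parties share only the number $k$. In a two-move game the maximizer of (3) is the softmax response at temperature $T$. There, U-OBL is the original OBL hierarchy stopped at a random level.

### 4.2. Bounds on the Tolerable Error

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all sufficiently small $\varepsilon$ and every integer $L$ with*

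$$C\log(1/\varepsilon)\le L\le\frac{1}{C\varepsilon\log(1/\varepsilon)}.$$

*There is a family of two-move games with identical dynamics, at most $2^{CL}$ initial states, at most $\varepsilon^{-C}$ actions, $R=\varepsilon^{-5}$, and $-1\le J(\pi_0)\le J^*\le0$, with two properties.*

*(a) Suppose an algorithm receives an exact model and is $\varepsilon$-sound on the family. Then the family contains games $G,G'$ whose expected rewards differ by at most $2^{-L/3}$ in every entry, such that Alice trained on $G$ and Bob trained on $G'$ have expected return less than $J(\pi_0)-1$ in $G$.*

*(b) Suppose an algorithm receives the dynamics and up to $2^{L/2}$ independent reward samples for every initial state and action pair, and is $\varepsilon$-sound on the family. Then in some game of the family, two runs with independent samples have expected XP return less than $J(\pi_0)-1$.*

The games are described in Section 5, and all proofs are in Appendix A. In both parts, XP falls further below random play than optimal play rises above it. Part (b) is the usual ZSC experiment, with one environment and independent training runs.

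These games are easy in SP. An optimal policy for an $\varepsilon/2$-close model is $\varepsilon$-optimal, and $\mathrm{poly}(1/\varepsilon)$ samples per entry produce such a model.

**Theorem 2.** *There is an absolute constant $C'$ such that the following holds for every Dec-POMDP satisfying (1) and every $\varepsilon\in(0,1)$. Consider $\delta$-accurate runs of U-OBL with the same shared seed, where*

$$\log\frac1\delta\ \ge\ \frac{C'n}{\varepsilon}\Big(H\log A+\log\frac{nR}{\varepsilon}\Big).$$

*Every joint policy formed by taking each agent from any one of these runs satisfies (2).*

The bound does not involve the number of states, observations or AOHs. It also does not assume that the hierarchy converges.

### 4.3. The Number of Bits

Fix $H\ge2$. Consider the class of two-agent Dec-POMDPs satisfying (1) with $A,R\le\varepsilon^{-C}$, where $C\ge5$ is as in Theorem 1. Say that an algorithm *tolerates* $\delta$ if, for every game $G$ in the class and any two runs on models $\delta$-close to $G$, all SP and XP pairings satisfy (2) in $G$. Let $\delta^*(\varepsilon)$ be the supremum of the errors that some algorithm tolerates.

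**Corollary 1.** *As $\varepsilon\to0$,*

$$\Omega\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big)\ \le\ \log\frac1{\delta^*(\varepsilon)}\ \le\ O\Big(\frac{H\log(1/\varepsilon)}{\varepsilon}\Big).$$

*On two-move games, the upper bound is attained by OBL stopped at a shared random level. If returns are also required to lie in $[-1,1]$, then still $\delta^*(\varepsilon)\le\exp(-\varepsilon^{-1/7})$ for small $\varepsilon$.*

## 5. A Hard Environment

The games are indexed by a vector $\theta$. We arrange that every equilibrium with a reasonable return evaluates a deep circuit on $\theta$, and that each layer of the circuit expands distances.

The difficulty is that the reward is common. A penalty that makes a layer follow its predecessor also pulls the predecessor toward it. The usual remedy is to use geometrically decreasing weights (e.g., Schäffer & Yannakakis, 1991), but an $\varepsilon$-equilibrium then respects only $O(\log(1/\varepsilon))$ layers. Instead, we let the agents choose *clocks* that switch the penalties on one at a time. Advancing the clocks earns a small reward, and we show that even a mixed equilibrium cannot stall before the end.

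**Constants.** Set

$$m=45,\quad \Gamma=3m^2,\quad \eta=\tfrac1{30},\quad B=40,\quad \Lambda=2B/\eta^2,\quad h=\tfrac1{50},\quad \kappa=20\varepsilon,\quad K=2^L.$$

Let $W$ be the least positive integer with $\cosh(hW)\ge4/\kappa^2$, so $W=O(\log(1/\varepsilon))$. Let $S=7W(2L+1)$. For a function $y$ on a finite set, $\|y\|$ denotes its root mean square.

**Circuit.** Layer $V_0$ has $128K$ vertices, and $\theta\in[-1,1]^{V_0}$. For $1\le\ell\le L$, layer $V_\ell$ has $4000|V_{\ell-1}|$ *gates*. A gate $v$ has parents $u_1,\dots,u_m\in V_{\ell-1}$ and a function $f_v(a)$, equal to $\cos(\omega\cdot a)$ or $\sin(\omega\cdot a)$ for some $\omega\in\{\pm1\}^m$. Put $(F_\ell y)(v)=f_v(y(u_1),\dots,y(u_m))$. By Lemma 1, the gates can be chosen so that, for all $y,y'\in[-1,1]^{V_{\ell-1}}$,

$$\|y-y'\|\ge\tfrac13\quad\Longrightarrow\quad\|F_\ell y-F_\ell y'\|\ge\tfrac45. \tag{4}$$

**Observations and actions.** Alice observes a vertex of $V_1\cup\dots\cup V_L$. She plays a clock $s\in\{0,\dots,S\}$ and an answer $a\in[-1,1]^m$. Bob observes a vertex of $V_0\cup\dots\cup V_L$. He plays a clock $t\in\{0,\dots,S\}$ and an answer $b\in[-1,1]$. Answers are multiples of $1/\lceil1/\kappa\rceil$ in each coordinate.

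The *idle* action has clock and answer zero. We add copies of it until the uniform policy is idle with probability at least $1-\varepsilon^5/8$. The number of actions is $\varepsilon^{-O(1)}$.

**Links.** There are $2L+1$ links. Each specifies a draw of observations, a mismatch $X_j\in[0,4\Gamma]$, and an agent called its *reader*.

| Link $j$ | Uniform draw | Alice sees | Bob sees | Mismatch $X_j$ | Reader |
|---|---|---|---|---|---|
| $0$ | $u\in V_0$ | a fixed vertex | $u$ | $(b-\theta_u)^2$ | Bob |
| $2\ell-1$ | $v\in V_\ell$, $k\in\{1,\dots,m\}$ | $v$ | parent $u_k$ | $\Gamma(a_k-b)^2$ | Alice |
| $2\ell$ | $v\in V_\ell$ | $v$ | $v$ | $(b-f_v(a))^2$ | Bob |

Let $c_j$ be the reader's clock in a draw of link $j$. The link has weight $w_j(c_j)$, where

$$w_j(c)=\begin{cases}0,&c\le7Wj,\\ \min\{1,\ \kappa\,2^{\,c-7Wj-1}\},&c>7Wj.\end{cases}$$

Thus $w_j(c)=1$ for $c\ge7Wj+W$, and $w_j(c\pm1)\le2w_j(c)+\kappa$.

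**Rewards.** Let $D(x)=\kappa\cosh(h\min\{|x|,3W\})$. With probability $1/2$ the episode is a *clock round*. Each agent independently receives a uniform vertex of a uniformly chosen one of its layers, and the reward is $-2D(s-t)-(2S-s-t)/(2S)$. Otherwise a uniform link $j$ is drawn, and the reward is $-2(2L+1)\Lambda\,w_j(c_j)X_j$. The agents see only their vertices, not the kind of round.

For part (b), rewards in link $0$ are random. We replace $X_0$ by $(b-Z)(b-Z')$, where $Z,Z'$ are independent signs with mean $\theta_u$. This does not change the expected reward.

Call the resulting game $G_\theta$. Its *loss* $\mathcal L_\theta=-J$ is a sum of nonnegative terms:

$$\mathcal L_\theta=\mathbb E\,D(s-t)+\mathbb E\,\frac{2S-s-t}{4S}+\Lambda\sum_{j=0}^{2L}\mathbb E\big[w_j(c_j)X_j\big]. \tag{5}$$

Here $s$ and $t$ are the clocks in a clock round, so they are independent.

Since $\cosh(hW)\le5/\kappa^2$ and $\cosh3x\le4\cosh^3x$, we have $D\le500\kappa^{-5}$. Hence all rewards have absolute value at most $\varepsilon^{-5}$ when $\varepsilon$ is small. Idle play has loss $\kappa+\frac12$, so $\mathcal L_\theta(\pi_0)\le\kappa+\frac12+\frac14\le1$. This gives the size and normalization claims of Theorem 1.

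## 6. Conclusion and Future Work

A uniquely defined policy need not be one that independent runs can reproduce. In the worst case, reaching an $\varepsilon$-equilibrium together takes $\tilde\Theta(1/\varepsilon)$ bits of precision. The noise amplification seen in OBL is thus a feature of the ZSC problem, and on two-move games OBL's worst-case amplification is nearly the least possible.

The hard games are constructed, and we make no claim that Hanabi behaves like them. Our results show that any size-independent guarantee with polynomial precision must rely on additional structure, and finding that structure is a natural next step.

Three technical questions remain. For returns in $[-1,1]$, we have shown that $\log(1/\delta^*)$ is polynomial in $1/\varepsilon$ but have not determined the exponent. We do not know whether the factor $H$ in Theorem 2 is necessary, or whether the original OBL operator admits a comparable bound at longer horizons. Finally, the lower bound uses both conditions in (2), so it does not address the stable selection of equilibria with very low return.

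## A. Proofs of Theorems

Theorem 1 rests on four lemmas. The first builds the circuit. The second shows that equilibria switch on every link, and the third decodes a computation from them. The fourth shows that such computations cannot be stable. Constants in $O(\cdot)$ are absolute and do not depend on $C$.

**Lemma 1.** *For every finite set $U$, there are $4000|U|$ gates with parents in $U$ whose map $F$ satisfies (4).*

*Proof.* Draw $2000|U|$ independent uniform tuples $(u_1,\dots,u_m,\omega)$, and include both the cosine gate and the sine gate of each. Put $\Delta=y-y'\in[-2,2]^U$. Then $\|Fy-Fy'\|^2$ is the average over tuples of $1-\cos\big(\sum_k\omega_k\Delta(u_k)\big)$. Call this average $Z(\Delta)$. By independence and symmetry of the signs,

$$\mathbb E Z(\Delta)=1-\big(\mathbb E_u\cos\Delta(u)\big)^m.$$

We have $\cos x\le1-x^2/3$ on $[-2,2]$, and $m$ is odd. So $\|\Delta\|\ge1/3$ implies $\mathbb EZ(\Delta)\ge1-(26/27)^{45}>0.81$.

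The grid of spacing $1/(50m)$ in $[-2,2]^U$ has $9001^{|U|}$ points. At each of them, Hoeffding's inequality gives $\Pr(Z<\mathbb EZ-0.1)\le e^{-10|U|}$. Since $9001<e^{10}$, some draw has $Z\ge\mathbb EZ-0.1$ on the whole grid. Both $Z$ and $\mathbb EZ$ are $m$-Lipschitz in the supremum norm, so this draw has $Z\ge\mathbb EZ-0.12$ everywhere. Finally, $0.69>(4/5)^2$. ∎

Call an agent's policy *complete* if $\Pr(w_j(c_j)<1)\le2\kappa$ for every link $j$ that the agent reads. This property depends neither on the partner nor on $\theta$.

**Lemma 2.** *Let $C$ be large enough and $\varepsilon$ small enough. If a joint policy has gap at most $\kappa$ and loss at most $B$ in $G_\theta$, then both of its policies are complete.*

*Proof.* **Step 1: the clocks lie in a short window.** For each value $s$ of Alice's clock, let $\phi(s)=\mathbb E_tD(s-t)$. Call $s$ *far* if $\phi(s)>1/\kappa$, and *near* otherwise. Classify Bob's clock values in the same way, averaging over $s$.

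By (5), some value $s_0$ has $\phi(s_0)\le B$. Suppose Alice replaces every far clock by $s_0$ and keeps her answers. The reader of a link sees a uniform vertex of one layer, and each of her layers occurs in this way once. Hence the sum of $\Pr(c_j\text{ far})$ over her links is $L\Pr(s\text{ far})$. For Bob the factor is $L+1$. Her deviation therefore lowers the loss by at least

$$\mathbb E\Big[\mathbf 1_{s\text{ far}}\big(\phi(s)-B-1-4\Gamma\Lambda(L+1)\big)\Big]\ \ge\ \tfrac12\,\mathbb E\big[\mathbf 1_{s\text{ far}}\,\phi(s)\big],$$

because $B+1+4\Gamma\Lambda(L+1)\le1/(2\kappa)$ for small $\varepsilon$. The gap is at most $\kappa$, so

$$\mathbb E\big[\mathbf 1_{s\text{ far}}D(s-t)\big]\le2\kappa,\qquad\Pr(s\text{ far})\le2\kappa^2. \tag{6}$$

The same bounds hold for $t$.

Let $s$ and $t$ be any near values, and let $s',t'$ be the random clocks of a clock round. Since $D(W)\ge4/\kappa$, Markov's inequality shows that each of the events

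$$|s-t'|\ge W,\qquad|t'-s'|\ge W,\qquad|s'-t|\ge W$$

has probability at most $1/4$. Some outcome avoids all three, so $|s-t|\le3W-3$. It follows that any two near values, of either agent, differ by at most $6W-6$.

If $S$ is near for either agent, then every near value is at least $S-6W=14WL+W$. At such values all weights equal one. By (6), $\Pr(w_j(c_j)<1)\le2(L+1)\kappa^2\le2\kappa$, which proves the lemma. We therefore assume that $S$ is far for both agents and derive a contradiction.

**Step 2: only one weight varies in the window.** Let $I$ be the smallest integer interval containing all near values and their neighbors. Its diameter is at most $6W$, and $1\le\max I\le S$. Let $j^*\in\{0,\dots,2L\}$ be the largest $j$ with $7Wj<\max I$. On $I$, we have $w_j=1$ for $j<j^*$ and $w_j=0$ for $j>j^*$.

Define $\bar{\mathcal L}$ from (5) by replacing $w_j$ with these constants for all $j\ne j^*$. We use two kinds of deviation:

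- an agent changes its answers on one layer and keeps its clocks;
- an agent moves its near clocks by at most one and keeps its answers and far clocks.

Both before and after such a deviation, (6) gives

$$|\mathcal L_\theta-\bar{\mathcal L}|\le4\Gamma\Lambda(2L+1)\cdot2\kappa^2=O(\kappa).$$

So no such deviation lowers $\bar{\mathcal L}$ by more than $O(\kappa)$. This remains true for answers off the grid. Indeed, an agent's answers on one layer enter at most two links, and rounding them changes each mismatch by $O(\kappa)$.

**Step 3: link $j^*$ costs almost nothing.** We claim that

$$\mathbb E\big[w_{j^*}(c_{j^*})X_{j^*}\big]=O(\kappa). \tag{7}$$

The answers given by the reader of link $j^*$ enter only that link and link $j^*+1$, which has weight zero in $\bar{\mathcal L}$ or does not exist. By Step 2, it suffices to find answers for the reader that make the left side of (7) $O(\kappa)$. Below, a subscript on a clock or on Bob's answer indicates the vertex at which it is played.

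*Case $j^*=0$.* Bob answers $\theta_u$ at each $u\in V_0$.

*Case $j^*=2\ell$ with $\ell\ge1$.* Alice's answer $a$ at $v\in V_\ell$ contributes $\Lambda g_v(a)/|V_\ell|$ to $\bar{\mathcal L}$, where

$$g_v(a)=\frac\Gamma m\sum_{k=1}^m\mathbb E(a_k-b_{u_k})^2+\mathbb E\big[w_{j^*}(t_v)(b_v-f_v(a))^2\big]$$

and the expectations are over Bob's actions. The first term has Hessian $6m\,\mathrm{Id}$. The second has Hessian at least $-4m\,\mathrm{Id}$, because $|b_v-f_v|\le2$ and $\nabla^2f_v$ has operator norm at most $m$. If $a_v^*$ minimizes $g_v$ on $[-1,1]^m$, then

$$g_v(a)-g_v(a^*_v)\ \ge\ m\sum_k(a_k-a^*_{v,k})^2\ \ge\ \big(f_v(a)-f_v(a^*_v)\big)^2.$$

Alice could deviate to the answers $a_v^*$, so her actual answers satisfy $\mathbb E(f_v(a)-f_v(a_v^*))^2=O(\kappa)$, with $v$ uniform. The answers $f_v(a_v^*)$ therefore work for Bob.

*Case $j^*=2\ell+1$.* For $u\in V_\ell$, put

$$\lambda_u=\Gamma\,\mathbb E\big[w_{j^*}(c_{j^*})\,\mathbf 1\{\text{Bob sees }u\}\big],$$

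where the expectation is over a draw of link $j^*$ and Alice's clock. Bob's answer $b$ at $u$ contributes to $\bar{\mathcal L}$ a quadratic polynomial in $b$ with leading coefficient at least $\Lambda\lambda_u$. Let $b_u^*$ minimize it on $[-1,1]$. Bob could deviate to these answers, so

$$\sum_u\lambda_u\,\mathbb E(b_u-b_u^*)^2=O(\kappa).$$

If Alice answers $(b^*_{u_1},\dots,b^*_{u_m})$ at each gate of $V_{\ell+1}$, the left side of (7) becomes exactly this sum. This proves (7).

**Step 4: the clocks cannot stall.** Let $\mathbb E'$ denote expectation restricted to the event that both $s$ and $t$ are near, without renormalizing. Put

$$Y=\mathbb E'\cosh h(s-t),\qquad\beta=\frac1{4S\kappa}.$$

Suppose Alice moves each near clock $s$ by $d(s)\in\{-1,0,1\}$, staying in $\{0,\dots,S\}$. The effect on $\bar{\mathcal L}$ is as follows.

- The link terms rise by $O(\kappa)$, by (7) and $w_{j^*}(c\pm1)\le2w_{j^*}(c)+\kappa$.
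- On the event that $t$ is far, the $D$ term rises by $O(\kappa)$, by (6) and $D(x\pm1)\le e^hD(x)$.
- When both clocks are near, the cap $3W$ in $D$ is inactive before and after the move.
- The second term of (5) changes by $-\kappa\beta\,\mathbb E[\mathbf 1_{s\text{ near}}d(s)]$.

Step 2 now gives an absolute constant $C_1\ge1$ such that

$$\mathbb E'\big[\cosh h(s+d(s)-t)-\cosh h(s-t)\big]\ \ge\ \beta\,\mathbb E\big[\mathbf 1_{s\text{ near}}d(s)\big]-C_1. \tag{8}$$

The symmetric inequality holds for Bob. Since $S\kappa=O(1/C)$, we can choose $C$ so that $\beta\ge4C_1$.

First take $d\equiv1$, which is allowed because $S$ is far. Adding the inequalities for the two agents gives

$$2(\cosh h-1)\,Y\ \ge\ \beta-2C_1\ \ge\ \beta/2.$$

Since $\cosh h-1\le h^2$, we obtain

$$Y\ge\frac{\beta}{4h^2}=625\,\beta. \tag{9}$$

Next we move one clock inward. Expanding $\cosh$ into exponentials gives, for all real $x$,

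$$\mathbb E\big[\mathbf 1_{t\text{ near}}\cosh h(x-t)\big]=\alpha_2\cosh h(x-\bar t),$$

where $\alpha_2>0$ and $\bar t\in[0,S]$ are defined by $\alpha_2e^{\pm h\bar t}=\mathbb E[\mathbf 1_{t\text{ near}}e^{\pm ht}]$. Define $\alpha_1$ and $\bar s$ likewise. Then $Y=\alpha_1\alpha_2\cosh h(\bar s-\bar t)\ge\alpha_1\alpha_2$. By symmetry we may assume $\alpha_2\le\sqrt Y$.

Let Alice move a near clock one step toward $\bar t$ whenever $z=h|s-\bar t|\ge2$. For $z\ge2$,

$$\cosh z-\cosh(z-h)\ge h\sinh(z-1)\ge\tfrac h4\cosh z.$$

For $z<2$ we have $\cosh z<4$. So the left side of (8) is at most $-\frac h4(Y-4\alpha_2)$. This is at most $-hY/8$, because $\alpha_2\le\sqrt Y$ and $Y\ge64$ by (9). The right side of (8) is at least $-\beta-C_1\ge-\frac54\beta$. Hence $Y\le10\beta/h=500\,\beta$, contradicting (9). ∎

For a policy of Bob, let $y_\ell(v)$ be his mean answer at $v\in V_\ell$. For a policy of Alice, let $z_\ell(v)$ be the mean of $f_v(a)$ when she observes $v$.

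**Lemma 3.** *If both policies are complete and their joint loss in $G_\theta$ is at most $B$, then for $1\le\ell\le L$,*

$$\|y_0-\theta\|\le\eta,\qquad\|z_\ell-F_\ell y_{\ell-1}\|\le\eta,\qquad\|y_\ell-z_\ell\|\le\eta.$$

*Proof.* By (5) and completeness, $\mathbb EX_j\le B/\Lambda+8\Gamma\kappa\le\eta^2$ for every $j$, when $\varepsilon$ is small. Jensen's inequality gives the first and third bounds. For the second, use

$$(f_v(a)-f_v(a'))^2\le m\sum_k(a_k-a_k')^2$$

with $a'_k=y_{\ell-1}(u_k)$. Jensen's inequality then gives $\|z_\ell-F_\ell y_{\ell-1}\|^2\le(m^2/\Gamma)\,\mathbb EX_{2\ell-1}\le\eta^2$. ∎

Say that $y=(y_0,\dots,y_L)$, with $y_\ell\in[-1,1]^{V_\ell}$, *tracks* $\hat\theta$ if $\|y_0-\hat\theta\|\le2\eta$ and $\|y_\ell-F_\ell y_{\ell-1}\|\le2\eta$ for all $\ell\ge1$.

**Lemma 4.** *Let $(\xi,\xi')$ be an exchangeable pair, and let $\xi^0,\dots,\xi^K$ be the stationary Markov chain whose consecutive pairs have this law. Let $\hat\theta(\xi)\in[-1,1]^{V_0}$ be such that the differences $\hat\theta_u(\xi^0)-\hat\theta_u(\xi^K)$ are independent over $u$, each with second moment at least $1/2$. Given any measurable map $\xi\mapsto y(\xi)$, call $(\xi,\xi')$ good if*

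$$y(\xi)\text{ tracks }\hat\theta(\xi),\qquad y(\xi')\text{ tracks }\hat\theta(\xi'),\qquad\|y_L(\xi)-y_L(\xi')\|\le2\eta.$$

*Then $\Pr(\text{good})<1/2$.*

*Proof.* Suppose $\Pr(\text{good})\ge1/2$. Goodness is symmetric, so the operator

$$(\mathcal Pg)(\xi)=\mathbb E\big[\mathbf 1_{\text{good}}\,g(\xi')\mid\xi\big]$$

is self-adjoint on $L^2$ of the law of $\xi$. Hence $\langle1,\mathcal P^{2k}1\rangle=\langle\mathcal P^k1,\mathcal P^k1\rangle\ge\langle1,\mathcal P^k1\rangle^2$. Since $K$ is a power of two, all $K$ steps of the chain are good with probability $\langle1,\mathcal P^K1\rangle\ge2^{-K}$.

Hoeffding's inequality, applied to $128K$ independent variables in $[0,4]$, gives

$$\Pr\big(\|\hat\theta(\xi^0)-\hat\theta(\xi^K)\|^2<\tfrac14\big)\le e^{-K}<2^{-K}.$$

So some path has only good steps and satisfies $\|\hat\theta(\xi^0)-\hat\theta(\xi^K)\|\ge1/2$. Fix such a path.

We show by induction that for each $\ell\le L$ there are two times, $2^{L-\ell}$ apart, whose vectors $y_\ell$ are at distance at least $1/3$. For $\ell=0$ take the endpoints, since $\frac12-4\eta\ge\frac13$. Given two such times for $\ell-1$, tracking and (4) put their vectors $y_\ell$ at distance at least $\frac45-4\eta=\frac23$. By the triangle inequality, the vector $y_\ell$ at the midpoint time is at distance at least $1/3$ from one of them. This completes the induction.

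At $\ell=L$ the two times are consecutive. That step is not good, because $1/3>2\eta$, and we have a contradiction. ∎

**Proof of Theorem 1.** The family is $\{G_\theta:\theta\in[-1,1]^{V_0}\}$. In each part, suppose the conclusion fails, so that every XP pairing in question has expected loss at most $2$. By soundness, each run has expected SP loss at most $2$ and expected gap at most $\varepsilon$.

Consider two runs, on $G_\theta$ and $G_{\theta'}$, that form such a pairing. Apply Markov's inequality to their two gaps, their two SP losses and their XP loss. With probability at least $3/4$, both gaps are at most $\kappa$ and all three losses are at most $B$. On this event, Lemma 2 shows that all four policies are complete.

Let $y,y'$ be the mean answers of the two Bobs. Lemma 3, applied to each run, gives

$$\|y_0-\theta\|,\ \|y'_0-\theta'\|\le\eta,\qquad\|y_\ell-F_\ell y_{\ell-1}\|,\ \|y'_\ell-F_\ell y'_{\ell-1}\|\le2\eta. \tag{10}$$

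Applied to the first Alice with each of the two Bobs, it puts both $y_L$ and $y'_L$ within $\eta$ of her $z_L$. Thus

$$\|y_L-y'_L\|\le2\eta. \tag{11}$$

It remains to choose the two runs so as to contradict Lemma 4.

*(a)* Let $q=\lfloor4\sqrt K\rfloor$. Let $\xi$ consist of a uniform $x\in\mathbb Z_q^{V_0}$ and a private seed. Obtain $\xi'$ by adding an independent uniform sign to each coordinate of $x$ and drawing a fresh private seed. This pair is exchangeable. Put $\hat\theta_u(\xi)=\cos(2\pi x_u/q)$. The coordinates of the chain are independent, and

$$\mathbb E\big(\hat\theta_u(\xi^0)-\hat\theta_u(\xi^K)\big)^2=1-\cos^K(2\pi/q)\ \ge\ 1-e^{-2\pi^2K/q^2}\ \ge\ \tfrac12.$$

Run the algorithm with $\theta=\hat\theta(\xi)$ and $\theta'=\hat\theta(\xi')$. The expected rewards of these games differ only in link $0$, by at most

$$8(2L+1)\Lambda\cdot\frac{2\pi}{q}=O\big(L\,2^{-L/2}\big)\le2^{-L/3}.$$

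So (10) and (11) hold with probability at least $3/4$. Fix a value of the shared seed for which this remains true. Then $y$ is a function of $\xi$, and $(\xi,\xi')$ is good with probability at least $3/4$. This contradicts Lemma 4.

*(b)* Draw $\theta$ uniformly from $[-1,1]^{V_0}$. Let $\xi$ consist of a private seed and, for each $u$, of $K$ independent signs with mean $\theta_u$. Let $\xi'$ be a conditionally independent copy given $\theta$. This pair is exchangeable.

Only rewards in link $0$ are random or depend on $\theta$. That link has one initial state for each $u$, and each reward sample uses two signs. For large $C$ we have $2A^2\,2^{L/2}\le K$. Hence $\xi$ supplies the entire input of one run.

Let $\hat\theta_u(\xi)$ be the mean of the signs at $u$. The coordinates of the chain are independent copies of the beta-binomial Gibbs sampler (Diaconis et al., 2008). Under the uniform prior, the posterior mean formula gives

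$$\mathbb E[\hat\theta_u(\xi')\mid\xi]=\mathbb E[\theta_u\mid\xi]=\frac K{K+2}\,\hat\theta_u(\xi).$$

Also $\mathbb E\hat\theta_u^2\ge\mathbb E\theta_u^2=1/3$. Therefore

$$\mathbb E\big(\hat\theta_u(\xi^0)-\hat\theta_u(\xi^K)\big)^2=2\,\mathbb E\hat\theta_u^2\,\Big(1-\Big(\frac K{K+2}\Big)^K\Big)\ \ge\ \frac23\cdot\frac34=\frac12.$$

Since $\mathbb E\|\hat\theta(\xi)-\theta\|^2\le1/K$, both $\hat\theta(\xi)$ and $\hat\theta(\xi')$ are within $\eta$ of $\theta$ except with probability $2/(\eta^2K)\le1/4$. Together with (10) and (11) for $\theta'=\theta$, this makes the pair good with probability at least $1/2$. Fixing the shared seed again contradicts Lemma 4. ∎

**Proof of Theorem 2.** We analyze the exact hierarchy and then bound the distance of each run from it.

*The exact hierarchy.* Let $\Phi(\pi)=J(\pi)-T\sum_i\Psi(\pi^i)$ and $\gamma=TH\log A=\varepsilon/(4n)$. No update decreases $\Phi$. Also $\Phi\le J$ and $\Phi(\pi_0)=J(\pi_0)$. So every level has $J(\pi_k)\ge J(\pi_0)$, and by (1) the increments of $\Phi$ sum to at most $1$.

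Write $\operatorname{gap}_i$ for agent $i$'s gain from a best response. Comparing the maximizer of (3) with a best response shows two things. An update of agent $i$ raises $\Phi$ by at least $\operatorname{gap}_i-\gamma$, and immediately afterwards $\operatorname{gap}_i\le\gamma$.

With two agents and $k\ge1$, Alice has just been updated and Bob is next. Hence

$$\operatorname{gap}(\pi_k)\le\Phi(\pi_{k+1})-\Phi(\pi_k)+\gamma.$$

With more agents, the updated agent is uniform, so

$$\mathbb E\operatorname{gap}(\pi_k)\le n\,\mathbb E\big[\Phi(\pi_{k+1})-\Phi(\pi_k)\big]+n\gamma.$$

In both cases, averaging over the output level gives an expected gap of at most $n/k_{\max}+n\gamma\le\varepsilon/2$.

*Stability.* Represent a policy of agent $i$ by its density $\rho^i(\tau)$. This is the product, over $i$'s moves in the trajectory $\tau$, of the probability of the move divided by its uniform probability. Let $M=A^H$. Any product of densities of distinct agents is at most $M$. Write $\mathbb E_0$ for expectation under $P_{\pi_0}$, $\|\cdot\|_2$ for the corresponding $L^2$ norm, and $r(\tau)$ for the expected return on $\tau$. Then

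$$J=\mathbb E_0\Big[r\prod_i\rho^i\Big],\qquad\Psi=\mathbb E_0\big[\rho^i\log\rho^i\big].$$

Under perfect recall, every mixture of an agent's policies is realization-equivalent to a policy (Kuhn, 1953). So each agent's densities form a convex set. On this set, (3) equals

$$\mathbb E_0[g\rho]-T\,\mathbb E_0[\rho\log\rho],\qquad g=r\prod_{j\ne i}\rho^j.$$

Since $(x\log x)''\ge1/M$ on $(0,M]$, this objective is $(T/M)$-strongly concave. Its value at $\rho$ is therefore at least $\frac T{2M}\|\rho-\rho^*\|_2^2$ below its value at the maximizer $\rho^*$. It follows that a $\delta$-maximizer is within $\sqrt{2M\delta/T}$ of $\rho^*$. Adding this inequality for two objectives, with linear terms $g$ and $\tilde g$, shows that their maximizers are within $(M/T)\|g-\tilde g\|_2$ of each other.

Fix the shared seed and one run. Let $e_p$ be the largest distance, over agents, between the run's densities and the exact ones after $p$ updates. Replacing one factor at a time gives $\|g-\tilde g\|_2\le nRM\,e_p$. With $\lambda=nRM^2/T\ge2$, we obtain

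$$e_0=0,\qquad e_{p+1}\le\lambda e_p+\sqrt{2M\delta/T}.$$

There are at most $2k_{\max}$ updates. So every output density, in every run, is within

$$e=\lambda^{2k_{\max}}\sqrt{2M\delta/T}$$

of the exact one.

A joint policy assembled from any of the runs thus has return within $nRMe$ of the exact level. The same bound holds after one agent is replaced by the same arbitrary policy in both joint policies. Their gaps therefore differ by at most $2nRMe$. Since $\log\lambda=O(H\log A+\log(nR/\varepsilon))$, the assumed bound on $\delta$ makes $2nRMe\le\varepsilon/2$ when $C'$ is large enough. This proves (2). ∎

**Proof of Corollary 1.** The regularizer $\Psi$ is the expectation of the sum, over the agent's moves, of the divergence of its action distribution from uniform. This sum is a function of the agent's final AOH and lies in $[0,H\log A]$. So the objective (3) differs by at most $\delta(1+TH\log A)\le2\delta$ between $\delta$-close games. Exact U-OBL on a $\delta$-close model is therefore a $4\delta$-accurate run, and Theorem 2 gives the upper bound. On two-move games, U-OBL is OBL by Section 4.1.

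For the lower bound, an algorithm that tolerates $\delta$ is $\varepsilon$-sound when given exact models. Take the largest $L$ allowed in Theorem 1. The games $G,G'$ of part (a) are $2^{-L/3}$-close, and their XP pairing violates (2). Hence $\delta<2^{-L/3}$.

For returns in $[-1,1]$, apply Theorem 1 with $\varepsilon_1=\varepsilon^{1/6}$ and multiply all rewards by $\varepsilon_1^5$. Condition (2) with tolerance $\varepsilon$ in the scaled games is condition (2) with tolerance $\varepsilon_1$ in the original ones. The same argument gives

$$\log\frac1{\delta^*(\varepsilon)}=\Omega\Big(\frac{\varepsilon^{-1/6}}{\log(1/\varepsilon)}\Big),$$

which exceeds $\varepsilon^{-1/7}$ for small $\varepsilon$. ∎
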